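\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amssymb,url,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sq}{\qquad $\square$}

\title{The Sharp Lower Bound for Kullback-Leibler Divergence Given the Range and Any Number of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishiyama bounded the Kullback-Leibler divergence (KL-divergence) from below by the means and variances of a function. We determine the best possible bound when the range of the function and its first $n$ moments are known. It is the KL-divergence of a unique pair of quadrature rules with at most $n+1$ nodes ($n$ nodes for an unbounded range), and this number cannot be reduced. For $n=2$ we give the bound explicitly and decide exactly when it exceeds Nishiyama's. For even $n\ge4$ it exceeds Bach's spectral extension of Nishiyama's bound for almost all moment data. We also determine its accuracy. For an exponential tilt by $\theta$ on a bounded range, the error lies between two expressions of the form $(\mathrm{const}\cdot|\theta|/n)^{\lfloor 4(n+1)/3\rfloor}$, while the error of the spectral bound is at least $(\mathrm{const}\cdot|\theta|)^{n+2}$. For two normal distributions with equal variances, the error is $e^{-\Theta(n\log n)}$, against at least $e^{-O(\sqrt n)}$.
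\end{abstract}

\section{Introduction}
The KL-divergence \cite{KL} is a basic measure of how far one probability distribution is from another. Often the two distributions are seen only through a few moments of a function of interest (FoI), and one asks how much divergence these moments guarantee.

For the $\chi^2$-divergence, an answer is the Hammersley-Chapman-Robbins bound (HCRB) \cite{CR,Ham}. Nishiyama \cite{N19} integrated the HCRB along the mixtures of the two distributions and obtained a bound on the KL-divergence in terms of means and variances. Nishiyama and Sason \cite{NS} proved that this bound is tight when the FoI may take any real value, and \cite{N21} treats $\alpha$-divergences. A larger bound must therefore use more information, such as the range of the FoI or its higher moments.

Recently, Bach \cite{B26} extended the integral bound to vectors of features. Applied to the powers of the FoI, this spectral bound uses any even number of moments. In \cite[Sec.~5]{B22}, Bach also formulated the optimal moment bound on a compact domain and its convex dual, and approached it by semidefinite relaxations. Related duality for moment classes appears in large deviations and robust testing \cite{PM,PHMV} and in bandit problems \cite{HT}. Lasserre \cite{Las} gave moment bounds for the total variation distance.

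In this paper, we solve the optimal moment problem for a real FoI, for any number of moments and for bounded or unbounded ranges. Theorem \ref{th_main} gives the sharp bound, its extremal pair and its equality condition. Theorem \ref{th_two} makes it explicit for means and variances. Theorem \ref{th_rate} gives its exact order of accuracy on a bounded range and shows that the spectral bound converges much more slowly. The duality step is standard. The counting of zeros follows the Markov--Krein theory \cite{KS}, and a count of this kind was used for two moments on the real line in \cite[Appendix A]{N21}. We close with three examples.

\section{Sharp bound for the KL-divergence}
\subsection{Main results}
Let $P$ and $Q$ be probability distributions on a measurable space $\Omega$, with densities $p$ and $q$ with respect to a common measure. Let $f:\Omega\to I$ be a FoI, where $I$ is $[a,b]$, $[a,\infty)$ or $\R$. Fix $n\geq2$, with $n$ even if $I=\R$. The \emph{data} are the moments $E_P[f^j]$ and $E_Q[f^j]$ for $1\le j\le n$, which we assume finite. For a polynomial $w$ we abbreviate $E_P[w(f)]$ to $E_P[w]$. Throughout, we assume that
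\begin{align}
\label{nondeg}
E_P[w]>0,\quad E_Q[w]>0\qquad\text{whenever } w\not\equiv0,\ \deg w\le n,\ w\ge0 \text{ on } I.
\end{align}
This holds if both laws of $f$ have more than $n/2+1$ support points. For $n=2$ and $I=\R$, it says that both variances are positive, as assumed in \cite{N19}.

We recall the known bounds. Put $R(t):=(1-t)P+tQ$ and $u_t:=(q-p)/((1-t)p+tq)$. By \cite{N19} and \cite[Theorem 1]{NS},
\begin{align}
\label{path}
\KL(P\|Q)=\int_0^1 tE_{R(t)}[u_t^2]\,dt .
\end{align}
For $n=2k$, the spectral bound of \cite{B26} with features $1,f,\dots,f^k$ is
\begin{align*}
L_n:=\int_0^1 t\max_{\deg c\le k}J_t(c)\,dt,\qquad J_t(c):=2E_Q[c]-2E_P[c]-E_{R(t)}[c^2].
\end{align*}
Expanding the square gives $E_{R(t)}[u_t^2]=J_t(c)+E_{R(t)}[(u_t-c(f))^2]$. Hence
\begin{align}
\label{gapL}
\KL(P\|Q)-L_n=\int_0^1 t\min_{\deg c\le k}E_{R(t)}[(u_t-c(f))^2]\,dt\ \ge0 .
\end{align}
The case $n=2$ is the main theorem of \cite{N19}. If $E_P,E_Q$ are the means and $V_P,V_Q$ the variances of $f$, then
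\begin{align*}
L_2=\frac{A-2V_P}{D}\tanh^{-1}\frac DA+\frac12\log\frac{V_P}{V_Q},
\end{align*}
where $A=(E_Q-E_P)^2+V_P+V_Q$ and $D=\sqrt{A^2-4V_PV_Q}$. It vanishes when $E_P=E_Q$.

We now define the new bound. Put
\[
m:=n+1\ \text{ if $I$ is bounded},\qquad m:=n\ \text{ otherwise}.
\]
For a set $X=\{x_1,\dots,x_m\}$ of distinct points of $I$, let $\omega_X(x):=\prod_i(x-x_i)$ and
\[
\lambda_i(x):=\prod_{j\ne i}\frac{x-x_j}{x_i-x_j},\qquad p_i:=E_P[\lambda_i],\qquad q_i:=E_Q[\lambda_i].
\]
These quadrature weights depend only on $X$ and the data. We call $X$ \emph{feasible} if all $p_i,q_i\ge0$ and, when $I$ is unbounded, $E_P[\omega_X]\ge0$ and $E_Q[\omega_X]\ge0$. If the moments of $P$ and $Q$ agree up to order $m-1$, put $B_n:=0$. Otherwise, put
\begin{align}
\label{defB}
B_n:=\min_{X\text{ feasible}}\ \sum_{i=1}^m p_i\log\frac{p_i}{q_i}.
\end{align}

\begin{theorem}[Sharp lower bound for the KL-divergence]
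\label{th_main}
The minimum in (\ref{defB}) is attained, and
\begin{align}
\label{main}
\KL(P\|Q)\ge B_n .
\end{align}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] $B_n$ is the infimum of the KL-divergence over all pairs of distributions on $I$ with the given moments. For bounded $I$, this infimum is attained.
\item[(b)] We have
\begin{align}
\label{dual}
B_n=\max\bigl\{1+E_P[g]-E_Q[h]:\ \deg g,\deg h\le n,\ h\ge e^g\text{ on }I\bigr\}.
\end{align}
If $(g,h)$ is a maximizer, equality holds in (\ref{main}) if and only if $dP/dQ=e^{g(f)}=h(f)$ holds $Q$-almost surely.
\item[(c)] If the moments of orders up to $m-1$ do not all agree, then $B_n>0$, and all minimizers in (\ref{defB}) give the same pair $P^*=\sum p_i\delta_{x_i}$, $Q^*=\sum q_i\delta_{x_i}$. These two distributions have the same support. If it consists of $i_0$ interior points and $i_1$ endpoints of $I$, then $2i_0+i_1\le2n$.
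\end{enumerate}
\end{theorem}

We call $(P^*,Q^*)$ the \emph{extremal pair}. The idea of the proof is to replace the HCRB by the pointwise inequality $h\ge e^g$. An optimal pair lives where $\log h=g$. The derivative of $\log h-g$ is a rational function of low degree, so there are few such points.

Let $F$ denote the infimum in (a).

\begin{lemma}
\label{lem_weak}
Let $g,h$ be polynomials of degree at most $n$ with $h\ge e^g$ on $I$. Then $\KL(P\|Q)\ge1+E_P[g]-E_Q[h]$, with equality if and only if $dP/dQ=e^{g(f)}=h(f)$ holds $Q$-almost surely. This does not require (\ref{nondeg}).
\end{lemma}
\noindent\textbf{Proof}.
We may assume that $r=dP/dQ$ exists. The difference of the two sides is
\[
E_Q\bigl[r\log r-rg(f)-r+e^{g(f)}\bigr]+E_Q\bigl[h(f)-e^{g(f)}\bigr].
\]
Both integrands are nonnegative, and the first vanishes only when $r=e^{g(f)}$. \sq

\begin{lemma}
\label{lem_dual}
The maximum in (\ref{dual}) is attained and equals $F$.
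\end{lemma}
\noindent\textbf{Proof}.
Let $\mathcal C\subset\R^{n+1}$ be the convex cone of moment vectors, of orders $0$ to $n$, of finite positive measures on $I$. The two given vectors are interior points of $\mathcal C$, since a supporting hyperplane would contradict (\ref{nondeg}).

For finite measures, let $\mathcal D(\mu\|\nu):=\int(r\log r-r+1)\,d\nu$ if $r=d\mu/d\nu$ exists, and $\infty$ otherwise. Let $G(M,M')$ be the infimum of $\mathcal D(\mu\|\nu)$ over measures on $I$ with moment vectors $M$ and $M'$. Then $G$ is nonnegative, convex and positively homogeneous, and it equals $F$ at the data.

If $M,M'$ are interior points of $\mathcal C$, then $M'-\varepsilon M\in\mathcal C$ for some $\varepsilon>0$. We can then choose $\nu\ge\varepsilon\mu$, so $G(M,M')<\infty$. Hence $G$ has a subgradient at the data. By homogeneity, there are polynomials $g,h$ of degree at most $n$ with
\[
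\mathcal D(\mu\|\nu)\ge\int g\,d\mu+\int(1-h)\,d\nu\quad\text{for all }\mu,\nu,\qquad F=1+E_P[g]-E_Q[h].
\]
Taking $\mu=e^{g(x)}\delta_x$ and $\nu=\delta_x$ gives $h(x)\ge e^{g(x)}$. By Lemma \ref{lem_weak}, no pair in (\ref{dual}) gives more than $F$. \sq

\begin{lemma}
\label{lem_zero}
Let $(g,h)$ be a maximizer in (\ref{dual}), and suppose that $F>0$. If $Z:=\{x\in I:h(x)=e^{g(x)}\}$ has $i_0$ interior points and $i_1$ endpoints, then
\[
2i_0+i_1\le\deg g+\deg h\le2n .
\]
In particular, $|Z|\le m$.
\end{lemma}
\noindent\textbf{Proof}.
The function $\varphi:=\log h-g$ is nonnegative on $I$, and $\varphi'=(h'-g'h)/h$. If the numerator vanished identically, comparing degrees would show that $g$ and $h$ are constant. Then $F=1+g-h\le0$, which is excluded. So $\varphi'$ has at most $\deg g+\deg h-1$ zeros, counted with multiplicity. By Rolle's theorem, $\varphi$ has at most $\deg g+\deg h$ zeros in $I$. Each interior zero is at least double. Finally, $i_1\le2$ in general, and $i_1\le1$ for unbounded $I$. \sq

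\noindent\textbf{Proof of Theorem \ref{th_main}}.
Call a pair $(P',Q')$ of distributions on $I$ \emph{admissible} if it has the given moments, except that for unbounded $I$ its $n$th moments may fall short by amounts $\varepsilon_P,\varepsilon_Q\ge0$. For bounded $I$, put $\varepsilon_P=\varepsilon_Q=0$.

Take $(g,h)$ from Lemma \ref{lem_dual}, and let $g_n,h_n$ be their coefficients of $x^n$. If $I$ is unbounded, then $h\ge e^g$ forces $g_n\le0\le h_n$. By Lemma \ref{lem_weak}, every admissible pair therefore satisfies
\begin{align}
\label{slack}
\KL(P'\|Q')\ge F+|g_n|\varepsilon_P+|h_n|\varepsilon_Q\ge F.
\end{align}

Take a sequence of pairs with the given moments whose divergences tend to $F$. It is tight, so a subsequence converges weakly. The powers $x^j$ with $j<n$ are uniformly integrable, and $x^n$ is bounded below on $I$. Hence the limit $(P^*,Q^*)$ is admissible. The KL-divergence is weakly lower semicontinuous, so (\ref{slack}) gives $\KL(P^*\|Q^*)=F$.

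If $F=0$, then $P^*=Q^*$, and the moments agree up to order $m-1$. Conversely, suppose they agree. Of the two laws of $f$, take one with the smaller $n$th moment and pair it with itself. This pair is admissible, so $F=0$ by (\ref{slack}).

Now let $F>0$. By Lemma \ref{lem_weak}, any admissible pair with divergence $F$ is concentrated on $Z$ and has likelihood ratio $e^g>0$. Since $|Z|\le m$, its weights are determined by its moments up to order $m-1$. So it equals $(P^*,Q^*)$.

By Lagrange interpolation, the only measures on an $m$-point set $X$ with the given moments up to order $m-1$ have weights $p_i$ and $q_i$. For unbounded $I$, their $n$th moments fall short by $E_P[\omega_X]$ and $E_Q[\omega_X]$. Thus $X$ is feasible exactly when it carries an admissible pair. By (\ref{slack}), each feasible $X$ gives at least $F$, and any $X\supseteq Z$ gives $F$. Hence $B_n=F$, and the remaining claims follow from Lemmas \ref{lem_weak}--\ref{lem_zero}. \sq

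\begin{proposition}
For every $n$ and $I$ as above, there are data whose extremal pair has exactly $m$ support points.
\end{proposition}
\noindent\textbf{Proof}.
Choose disjoint sets $X_0,Y_0\subset I$ as follows.
\begin{itemize}
\item For $n=2k$, $X_0$ has $k$ interior points. The set $Y_0$ has $k$ interior points if $I$ is unbounded, and $k-1$ interior points and both endpoints otherwise.
\item For $n=2k+1$, each set has $k$ interior points. We add $a$ to $X_0$, and we add $b$ to $Y_0$ if $I$ is bounded.
\end{itemize}
Then $|X_0|+|Y_0|=m$. Each set is the zero set of a polynomial of degree at most $n$ that is nonnegative on $I$.

Let $P_0,Q_0$ be uniform on $X_0,Y_0$. Mix each of them with weight $\varepsilon$ of a uniform distribution on a subinterval, so that (\ref{nondeg}) holds. As $\varepsilon\to0$, the distributions $P^*$ are tight, and every limit point is admissible for the moments of $P_0$. It gives integral at most zero to the polynomial of $X_0$. So it lives on $X_0$ and equals $P_0$. Likewise $Q^*\to Q_0$. For small $\varepsilon$, the common support of $P^*$ and $Q^*$ therefore has a point near each point of $X_0\cup Y_0$. \sq

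Since $L_n$ is a lower bound that depends only on the data, Theorem \ref{th_main}(a) gives $B_n\ge L_n$. Beyond two moments, equality is exceptional, even when nothing is known about the range.

\begin{proposition}
\label{prop_strict}
Let $n=2k\ge4$. Then $B_n>L_n$ for all data outside a Lebesgue null subset of $\R^{2n}$.
\end{proposition}
\noindent\textbf{Proof}.
Enlarging $I$ cannot increase $B_n$, so let $I=\R$. We may discard the null set of data with $B_n=0$. Let $c_t$ be the maximizer of $J_t$, and let $\gamma_t$ be its coefficient of $x^k$.

We use the following fact. For distinct $t_1,\dots,t_j\in(0,1)$, the functions $1$ and $(1-r)/((1-t_i)r+t_i)$ are linearly independent on any $j+1$ distinct values $r>0$. Indeed, their poles are distinct, so a nontrivial combination is a nonzero rational function whose numerator has degree at most $j$.

Fix distinct $t_1,\dots,t_k\in(0,1)$. The determinant of the coefficients of $1,c_{t_1},\dots,c_{t_k}$ is a rational function of the data. It is nonzero for a pair on $k+1$ points with distinct likelihood ratios, because there $c_t$ interpolates $u_t$. So, outside a null set, these polynomials span all polynomials of degree at most $k$.

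Apply (\ref{path}) to the extremal pair and expand the square. With stars marking the quantities of that pair,
\[
B_n-L_n=\int_0^1t\Bigl\{E_{R^*(t)}[(u^*_t-c_t)^2]+\gamma_t^2\bigl((1-t)\varepsilon_P+t\varepsilon_Q\bigr)\Bigr\}dt .
\]
Suppose that this vanishes and that the spanning property holds. By continuity, both terms vanish for all $t\in(0,1)$. Some $\gamma_{t_i}$ is nonzero, so $\varepsilon_P=\varepsilon_Q=0$. Also $c_t=u_t^*$ on the support. Hence $x$ is a function of the likelihood ratio there, and the ratios are distinct.

By the fact above, $1$ and the $u_t^*$ span all functions on the support. They all agree there with polynomials of degree at most $k$, so the support has at most $k+1$ points. The data then lie in the image of a polynomial map from $\R^{3k+1}$ to $\R^{4k}$. This image is null for $k\ge2$. \sq

\subsection{Explicit form for means and variances}
For $n=2$ and $I=\R$, we have $B_2=L_2$. More precisely, \cite[Theorem 2]{NS} shows that if $E_P\ne E_Q$, then $L_2$ is the divergence of a pair on two real points $x_1,x_2$ with the given means and variances. We now treat the other ranges, which an affine change of $f$ reduces to $[0,1]$ and $[0,\infty)$. Write $d(r\|s):=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}$ and $\eta(u):=u-1-\log u$.

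\begin{theorem}
\label{th_two}
(a) Let $I=[0,1]$. Put $\alpha_P:=E_P[(1-f)^2]$, $\beta_P:=E_P[f(1-f)]$ and $\gamma_P:=E_P[f^2]$, and likewise for $Q$. Put
\[
\rho:=\beta_P/\beta_Q,\qquad\Delta_0:=\alpha_P-\rho\alpha_Q,\qquad\Delta_1:=\gamma_P-\rho\gamma_Q .
\]
If $\Delta_0\Delta_1\le0$, then $B_2=L_2$. If $\Delta_0\Delta_1>0$, then
\begin{align}
\label{three}
B_2=p_0\log\frac{p_0}{q_0}+(1-p_0-p_1)\log\rho+p_1\log\frac{p_1}{q_1}>L_2 .
\end{align}
Here $p_0=\alpha_P-\beta_P/z$, $p_1=\gamma_P-\beta_Pz$, $q_0=\alpha_Q-\beta_Q/z$ and $q_1=\gamma_Q-\beta_Qz$. The number $z>0$ is the unique solution of
\begin{align}
\label{root}
z^2\,\eta\Bigl(\frac{p_1}{\rho q_1}\Bigr)=\eta\Bigl(\frac{p_0}{\rho q_0}\Bigr)
\end{align}
for which these four weights are positive.

(b) Let $I=[0,\infty)$. Put $c_P:=E_P[f^2]/E_P$, $c_Q:=E_Q[f^2]/E_Q$ and $c:=\min(c_P,c_Q)$. If $(E_P-E_Q)(c_P-c_Q)\ge0$, then $B_2=L_2$. Otherwise,
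\[
B_2=d\Bigl(\frac{E_P}{c}\Big\|\frac{E_Q}{c}\Bigr)>L_2 .
\]
\end{theorem}
\noindent\textbf{Proof}.
If a pair on two points $x_1,x_2$ has exactly the given moments, then $\omega(x):=(x-x_1)(x-x_2)$ satisfies $E_P[\omega]=E_Q[\omega]=0$. For $E_P\ne E_Q$, these equations determine $\omega$. In that case the uniqueness in Theorem \ref{th_main}(c), applied on $\R$, shows that $B_2=L_2$ if $x_1,x_2\in I$ and that $B_2>L_2$ otherwise.

(a) Expanding $\omega$ in the basis $(1-x)^2,\ x(1-x),\ x^2$ gives
\begin{align}
\label{ends}
0=E_P[\omega]-\rho E_Q[\omega]=\omega(0)\Delta_0+\omega(1)\Delta_1 .
\end{align}
Note also that $\Delta_0=1-E_P-\rho(1-E_Q)$ and $\Delta_1=E_P-\rho E_Q$.

Suppose that $\Delta_0\Delta_1\le0$. If $E_P=E_Q$, this forces $\rho=1$, so the variances agree and $B_2=L_2=0$. If $E_P\ne E_Q$, then $(\Delta_0,\Delta_1)\ne(0,0)$, and (\ref{ends}) gives $\omega(0)\omega(1)\ge0$. By (\ref{nondeg}), the convex function $\omega$ takes both signs on $[0,1]$. Hence $\omega(0),\omega(1)\ge0$, both roots lie in $[0,1]$, and $B_2=L_2$.

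Suppose that $\Delta_0\Delta_1>0$. If a pair on two points of $[0,1]$ had the given moments, then $\omega(0),\omega(1)\ge0$. By (\ref{ends}) both would vanish, and $-\omega=x(1-x)$ would contradict (\ref{nondeg}). Thus $B_2>L_2$; for $E_P=E_Q$ this follows from $B_2>0$. By Theorem \ref{th_main}(c), the extremal pair has support $\{0,x,1\}$ with $0<x<1$.

Put $z=x/(1-x)$. The moment conditions give the stated weights at $0$ and $1$, and the weights $\beta_P(1+z)^2/z$ and $\beta_Q(1+z)^2/z$ at $x$. So the divergence is the expression in (\ref{three}), which we call $\Phi(z)$. The derivative of each weight of $P$ is $\rho$ times that of $Q$, and these derivatives sum to zero. Therefore
\[
\Phi'(z)=\beta_P\Bigl\{\eta\Bigl(\frac{p_1}{\rho q_1}\Bigr)-\frac1{z^2}\,\eta\Bigl(\frac{p_0}{\rho q_0}\Bigr)\Bigr\},\qquad\frac{p_i}{\rho q_i}=1+\frac{\Delta_i}{\rho q_i}.
\]
As $z$ increases, $q_0$ increases and $q_1$ decreases. Hence $\Phi'$ is strictly increasing on the open interval where the weights are positive. The minimizer lies in that interval, so it is the unique solution of (\ref{root}).

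(b) If $E_P=E_Q$, both bounds vanish. Otherwise, $E_P[\omega]=E_Q[\omega]=0$ gives
\[
x_1+x_2=c_P+\frac{x_1x_2}{E_P},\qquad c_P-c_Q=x_1x_2\,\frac{E_P-E_Q}{E_PE_Q}.
\]
So $x_1,x_2\ge0$ exactly when $(E_P-E_Q)(c_P-c_Q)\ge0$.

In the remaining case, the extremal pair has two support points but cannot have exactly the given moments. Thus $\varepsilon_P>0$ or $\varepsilon_Q>0$, and (\ref{slack}) gives $g_2=0$ or $h_2=0$. By Lemma \ref{lem_zero}, one of the two points is $0$. A pair on $\{0,x\}$ with the given means is admissible exactly when $\max(E_P,E_Q)\le x\le c$. Its divergence $d(E_P/x\|E_Q/x)$ is nonincreasing in $x$ by the data-processing inequality, so $x=c$ is optimal. \sq

\subsection{Accuracy of the bound}
We next ask how much of the KL-divergence the first $n$ moments recover. Put
\[
N:=\Bigl\lfloor\frac{4(n+1)}3\Bigr\rfloor .
\]
Then $n+1\le N\le2n$, $\lfloor3N/2\rfloor\ge2n+1$ and $\lceil3N/2\rceil\le2n+2$.

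\begin{theorem}
\label{th_rate}
Let $I=[a,b]$ and $\theta_0>0$. Suppose that the law of $f$ under $Q$ dominates a positive multiple of Lebesgue measure on some subinterval, and let $dP/dQ=e^{\theta f}/E_Q[e^{\theta f}]$. There are constants $c,C>0$, depending only on $I$, $\theta_0$ and that law, such that for all $n\ge2$ and $0<|\theta|\le\theta_0$,
\begin{align}
\label{rate}
\Bigl(\frac{c|\theta|}{n}\Bigr)^{N}\le\KL(P\|Q)-B_n\le\Bigl(\frac{C|\theta|}{n}\Bigr)^{N}.
\end{align}
In contrast, for even $n$,
\[
\KL(P\|Q)-L_n\ge(c|\theta|)^{n+2}.
\]
\end{theorem}

Thus, for fixed $\theta$, the error of $B_n$ is $\exp(-\frac43n\log n+O(n))$, while that of $L_n$ is at least $e^{-O(n)}$.

Let $y:=\log(dP/dQ)$. When $y$ is a nonconstant affine function of $f$, we may regard $g$ and $h$ as polynomials in $y$. With $v:=g-y$,
\begin{align}
\label{gapB}
\KL(P\|Q)-\bigl(1+E_P[g]-E_Q[h]\bigr)=E_P[W],\qquad W:=he^{-y}-1-v .
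\end{align}
The constraint $h\ge e^g$ reads $W\ge e^v-1-v\approx v^2/2$. So $W$ can vanish to order $N$ only if $v$ vanishes to order $N/2$. This makes $3N/2$ conditions on $2n+2$ coefficients, which explains the exponent. The next two lemmas prove this by constructions of Hermite--Pad\'e type.

We use one elementary estimate twice. If $T$ is a set of $r+1$ integers and $\omega_T(x):=\prod_{j\in T}(x-j)$, then
\begin{align}
\label{integers}
\sum_{j\in T}\frac1{|\omega_T'(j)|}\le\sum_{i=0}^r\frac1{i!\,(r-i)!}=\frac{2^r}{r!}.
\end{align}

\begin{lemma}
\label{lem_upper}
Let $0<Y\le Y_0$. There are polynomials $v,H$ of degree at most $n$ such that, for $|y|\le Y$,
\[
v(y)^2\le\Bigl(\frac{KY}n\Bigr)^N,\qquad|e^y(1+v(y))-H(y)|\le\Bigl(\frac{KY}n\Bigr)^N,
\]
where $K$ depends only on $Y_0$.
\end{lemma}
\noindent\textbf{Proof}.
Put $M:=\lceil N/2\rceil\le n$. Let $U$ be the polynomial of least degree with $U(l)=1$ for integers $0\le l<M$ and $U(l)=0$ for integers $n<l<N$. These are $M+N-n-1\le n+1$ conditions, so $\deg U\le n$. Write their number as $r+1$. Lagrange interpolation and (\ref{integers}) give
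\[
|U(l)|\le\frac{(2(l+N))^r}{r!}\le e^{2(l+N)}\qquad(l\ge0).
\]
Define
\[
1+v(y):=e^{-y}\sum_{l\ge0}U(l)\frac{y^l}{l!},\qquad H(y):=\sum_{l=0}^nU(l)\frac{y^l}{l!}.
\]
The first transformation sends $l(l-1)\cdots(l-j+1)$ to $y^j$, so $v$ is a polynomial of degree at most $n$. By the choice of $U$,
\[
v(y)=e^{-y}\sum_{l\ge M}(U(l)-1)\frac{y^l}{l!},\qquad e^y(1+v(y))-H(y)=\sum_{l\ge N}U(l)\frac{y^l}{l!}.
\]
These are bounded in absolute value by $K_1^NY^M/M!$ and $K_1^NY^N/N!$, where $K_1$ depends only on $Y_0$. The claim follows from $2M\in\{N,N+1\}$, $(M!)^2\ge N!/4^M$ and $N!\ge(n/e)^N$. \sq

For the lower estimates, let $J$ be an interval with midpoint $y_0$ and length $2\ell$, and let $\langle\cdot\rangle$ denote the average over $J$. Put $\psi_r(y):=(1-(y-y_0)^2/\ell^2)^r$ and $\partial:=d/dy$. Comparison with $(1-|y-y_0|/\ell)^r$ and the Leibniz rule give
\begin{align}
\label{bump}
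\langle\psi_r\rangle\ge\frac1{r+1}\ge2^{-r},\qquad|\partial^j\psi_r|\le4^r(r/\ell)^j\ \text{ on }J\quad(j\le r).
\end{align}
Up to $r$ integrations by parts against $\psi_r$ produce no boundary terms.

\begin{lemma}
\label{lem_lower}
Let $I$ be any of the three ranges, and let $y$ be affine in $f$. Suppose that the law of $y$ under $P$ dominates $\kappa>0$ times the uniform distribution on $J$, where $\ell\le N$. Then
\[
\KL(P\|Q)-B_n\ge\kappa\,(2^{-12}\ell/n)^N .
\]
\end{lemma}
\noindent\textbf{Proof}.
Take a maximizer $(g,h)$ in (\ref{dual}). By (\ref{gapB}), the error is at least $\kappa\langle W\rangle$. On $J$ we have $W\ge e^v-1-v\ge v^2/(2+|v|)$. Hence $|v|\le W+\sqrt{2W}$, and
\begin{align}
\label{vW}
\langle|v|\rangle\le\langle W\rangle+\sqrt{2\langle W\rangle}.
\end{align}

Since $\lfloor3N/2\rfloor\ge2n+1$ and $N/2\le n$, there is a set
\[
T\subseteq\{0,\dots,\lfloor N/2\rfloor\}\cup\{n+1,\dots,N\}
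\]
with $0\in T$ and $|T|=n+2$. Put $a_j:=(-1)^j\omega_T'(0)/\omega_T'(j)$ for $j\in T$, so that $a_0=1$. We have $|\omega_T'(0)|\le(n+1)!\binom N{n+1}$, so (\ref{integers}) gives $\sum_j|a_j|\le4^N$.

The divided difference on $T$ annihilates polynomials of degree at most $n$. Hence $\sum_ja_j\zeta^j$ has a zero of order $n+1$ at $\zeta=-1$. Since $(1+\partial)^{n+1}(he^{-y})=0$, the operator $\sum_ja_j\partial^j$ annihilates $he^{-y}$. Also $\partial^jv=0$ for $j>n$. Applying this operator to $W$ yields the identity
\[
\sum_{j\in T}a_j\partial^jW+\sum_{j\in T,\ j\le N/2}a_j\partial^jv=-1 .
\]
Multiply by $\psi_N$, average over $J$ and integrate by parts. Put $\tau:=(N/\ell)^N\langle W\rangle$. From (\ref{bump}), (\ref{vW}) and $N/\ell\ge1$,
\[
2^{-N}\le16^N\bigl\{(N/\ell)^N\langle W\rangle+(N/\ell)^{N/2}\langle|v|\rangle\bigr\}\le16^N\bigl(2\tau+\sqrt{2\tau}\bigr).
\]
Therefore $\tau\ge2^{-10N-3}\ge2^{-11N}$. The claim follows from $N\le2n$. \sq

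\begin{lemma}
\label{lem_spec}
Let $n=2k$, and let $y$ be affine in $f$. Let $\Pi$ be the orthogonal projection in complex $L^2(P)$ onto the complement of the polynomials in $f$ of degree at most $k$. Then
\begin{align}
\label{fourier}
\KL(P\|Q)-L_n\ge4\pi\int_0^\infty e^{-2\pi\xi}\,\|\Pi e^{i\xi y}\|^2\,d\xi .
\end{align}
Under the hypothesis of Lemma \ref{lem_lower} with $\ell\le1$, the right side is at least $2\kappa(e^{-\pi}\ell/16)^{n+2}$.
\end{lemma}
\noindent\textbf{Proof}.
Put $\sigma(s):=1/(1+e^{-s})$ and $t=\sigma(s)$. Then $u_t=(\sigma(s-y)-t)/(t(1-t))$ and $dt=t(1-t)\,ds$. Using $R(t)\ge(1-t)P$ in (\ref{gapL}), we obtain
\[
\KL(P\|Q)-L_n\ge\int_\R\bigl\|\Pi\bigl(\sigma(s-y)-\sigma(s)\bigr)\bigr\|^2ds .
\]
As a function of $s$, the difference $\sigma(s-y)-\sigma(s)$ has squared $L^2$-norm at most $|y|$, which is $P$-integrable. Since $\int e^{i\xi s}\sigma'(s)\,ds=\pi\xi/\sinh\pi\xi$, its Fourier transform is $i\pi(e^{i\xi y}-1)/\sinh\pi\xi$. By Plancherel's theorem, the last integral equals
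\[
\pi\int_0^\infty\frac{\|\Pi e^{i\xi y}\|^2}{\sinh^2\pi\xi}\,d\xi .
\]
This proves (\ref{fourier}).

Now put $r:=k+1$, let $\xi\ge r$, and let $c$ be a complex polynomial of degree at most $k$. Then $\partial^r(e^{i\xi y}-c)=(i\xi)^re^{i\xi y}$. Multiplying by $\psi_re^{-i\xi y}$ and integrating by parts gives
\[
2^{-r}\xi^r\le4^r(r/\ell+\xi)^r\,\langle|e^{i\xi y}-c|\rangle .
\]
Since $\xi/(r/\ell+\xi)\ge\ell/2$, the average is at least $(\ell/16)^r$. Hence $\|\Pi e^{i\xi y}\|^2\ge\kappa(\ell/16)^{2r}$. Integrating over $\xi\ge r$ in (\ref{fourier}) completes the proof. \sq

\noindent\textbf{Proof of Theorem \ref{th_rate}}.
Put $Y:=|\theta|(b-a)$ and $Y_0:=\theta_0(b-a)$. Then $|y|\le Y$ on all of $I$.

Take $v,H$ from Lemma \ref{lem_upper}, and put $\delta:=(KY/n)^N$. If $\delta>1$, the error is at most $\KL(P\|Q)\le Y_0\delta$. If $\delta\le1$, put $g:=y+v$ and $h:=H+(1+e^{Y_0})\delta$. Since $|v|\le1$,
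\[
h\ge e^y(1+v+v^2)\ge e^g\quad\text{on }I.
\]
By (\ref{dual}) and (\ref{gapB}), the error is at most $E_Q[h-e^y(1+v)]\le(2+e^{Y_0})\delta$. This proves the upper estimate.

For the lower estimates, shrink the subinterval in the hypothesis to a length $2\ell_0\le2/\theta_0$. Since $dP/dQ\ge e^{-Y_0}$, Lemmas \ref{lem_lower} and \ref{lem_spec} apply with $\ell=|\theta|\ell_0\le1$ and with $\kappa\in(0,1]$ independent of $\theta$ and $n$. \sq

\section{Examples}
The first and third examples show the gain from the range, and the second shows the gain from higher moments.

\subsection{Simple discrete distribution}
Let $P$ be uniform on $\{1,2,3,4\}$, let $Q=(0.1,0.4,0.4,0.1)$, and let $f(x)=(x-1)/3\in[0,1]$. The means agree, so $L_2=0$. In Theorem \ref{th_two}(a), we have $\beta_P=1/9$ and $\beta_Q=8/45$, and $z=1$ by symmetry. Hence
\[
B_2=d\bigl(\tfrac49\big\|\tfrac{32}{45}\bigr)\approx0.154 .
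\]
The true value is $\log1.25\approx0.223$.

\subsection{Normal distribution}
Let $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$ with $\mu\ne0$ fixed. Let $f(x)=x$ and $I=\R$.

\begin{proposition}
\label{prop_normal}
As $n\to\infty$ through even integers,
\[
n^{-2n/3}e^{-O(n)}\le\KL(P\|Q)-B_n\le n^{-n/2}e^{O(n)} .
\]
For every even $n$,
\[
\KL(P\|Q)-L_n\ge\exp\bigl(-\pi\sqrt{2n+4}/|\mu|\bigr).
\]
\end{proposition}
\noindent\textbf{Proof}.
The variable $y=\mu x-\mu^2/2$ is normal with variance $\mu^2$ and mean $\pm\mu^2/2$ under $P$ and $Q$. For $n\ge\mu^2$, Lemma \ref{lem_lower} applies with $y_0=\mu^2/2$, $\ell=|\mu|\sqrt n$ and $\kappa=e^{-n/2}$. This gives the first inequality.

For the second, put $g:=y-y^n/n!$ and $h:=\sum_{j=0}^ny^j/j!$. For $y\le0$, Taylor's theorem gives $h\ge e^y\ge e^g$. For $y\ge0$,
\[
\partial(y-\log h)=\frac{y^n}{n!\,h}\le\frac{y^{n-1}}{(n-1)!},
\]
so again $h\ge e^g$. Taylor's theorem also gives $h-e^y\le y^n/n!$ on $\R$. By (\ref{dual}),
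\[
\KL(P\|Q)-B_n\le\frac{E_P[y^n]+E_Q[y^n]}{n!}\le\frac{2(\mu^2/2+|\mu|\sqrt n)^n}{n!}.
\]

Finally, let $n=2k$. The Hermite expansion of $e^{i\xi y}$ gives
\[
\|\Pi e^{i\xi y}\|^2=e^{-\mu^2\xi^2}\sum_{j>k}\frac{(\mu\xi)^{2j}}{j!}.
\]
This Poisson tail is at least $1/2$ when $\mu^2\xi^2\ge k+1$, because the integer mean of a Poisson distribution is also a median. Integrating over these $\xi$ in (\ref{fourier}) gives the last inequality. \sq

To reach an error $\varepsilon$ in this example, $B_n$ needs $\Theta\bigl(\log\frac1\varepsilon/\log\log\frac1\varepsilon\bigr)$ moments. The spectral bound needs at least of order $\log^2\frac1\varepsilon$ moments.

\subsection{Exponential distribution}
Let $P$ be exponential with mean $1$, and let $Q$ be the gamma distribution with shape $3$ and scale $2/5$. Take $f(x)=x$ and $I=[0,\infty)$. Then $E_P=1$, $E_Q=1.2$, $c_P=2$ and $c_Q=1.6$. Theorem \ref{th_two}(b) gives
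\[
B_2=d\bigl(\tfrac58\big\|\tfrac34\bigr)\approx0.0381,
\]
compared with $L_2\approx0.0314$.

\section{Conclusion}
We have determined the sharp lower bound for the KL-divergence given the range and the first $n$ moments of a FoI, together with its extremal pair and its equality condition. For two moments it is explicit, and Theorem \ref{th_two} identifies all data for which it improves on \cite{N19}. For more moments it is a minimum over at most $n+1$ nodes rather than a closed form, and every pair $(g,h)$ in (\ref{dual}) certifies a lower bound. For even $n\ge4$, it exceeds the spectral bound for almost all data. For exponential tilts on a bounded range, its exact order of accuracy is $\lfloor4(n+1)/3\rfloor$. For normal distributions, we have placed the coefficient of $n\log n$ in the error exponent between $1/2$ and $2/3$, and we leave its exact value open.

\end{document}
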